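# Pricing of American options with many exercise dates using orthogonal series estimates: hard versus soft thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuation values of an American option with $T$ exercise dates are estimated recursively, from $n$ simulated paths per date, by thresholding the coefficients of design-adapted Haar wavelets. In a single regression problem, hard and soft thresholding have the same rate of convergence. We show that this is no longer true in the recursion. With soft thresholding, the error satisfies an oracle inequality which is polynomial in $T$. With hard thresholding at level $\delta$, errors can be amplified by a factor $\exp(c\,T/(n\delta^2))$, and the order of this exponent is sharp.

For the usual threshold, the critical number of dates is therefore of order $\log^2 n$. Beyond it, the error of the price can be as large as $(\log n)^{-3/2}$, even if all continuation values are step functions with a bounded number of steps. Choosing the threshold by splitting of the sample does not restore any polynomial rate. With the best fixed threshold, and for $T\le n^{1/5}$, the worst-case squared error is $T^3/n$ for hard and $T^2/n$ for soft thresholding, up to logarithmic factors.

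*AMS classification:* Primary 91G60, 60G40; secondary 62G08, 65C05.

*Key words and phrases:* American options, complexity penalties, error propagation, orthogonal series estimates, regression-based Monte Carlo methods, splitting of the sample, thresholding.

## 1 Introduction

Regression-based Monte Carlo methods price an American option by solving one regression problem for each exercise date. The output of each regression enters the data of the next. When there are many dates, it matters how an estimate treats the errors it inherits.

Let $X_0,\dots,X_T$ be a Markov process, not necessarily homogeneous in time, and let $f_t\ge0$ be the discounted payoff. The price of the option is
$$V_0=\sup_\tau \mathbf E f_\tau(X_\tau),$$
where $\tau$ ranges over the stopping times with values in $\{0,\dots,T\}$. It is determined by the continuation values, which satisfy $q_T=0$ and
$$q_t(x)=\mathbf E\{\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}\mid X_t=x\}. \tag{1}$$
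If $X_0=x_0$ is deterministic, then $V_0=\max\{f_0(x_0),q_0(x_0)\}$.

Tsitsiklis and Van Roy (2001) replace the conditional expectation in (1) by a linear regression on simulated paths. Longstaff and Schwartz (2001) do the same for a related representation. Nonparametric versions are analyzed by Egloff (2005), Egloff, Kohler and Todorovic (2007) and Zanger (2020), among others.

Kohler and Krzyżak (2009) treat least squares estimates with complexity penalties. Their new example penalizes the number of nonzero coefficients in the Haar basis of Kohler (2008). This amounts to hard thresholding at level $\sqrt{c\log n/n}$, where $c$ is chosen at each date by splitting of the sample. They keep $T$ fixed, and their induction multiplies the error by a constant larger than one at every date.

For exact projections onto a fixed linear space no such factor is needed, because projections are nonexpansive (Tsitsiklis and Van Roy (2001)). Exponential amplification is known in reinforcement learning, for instance under distribution shift (Wang et al. (2021)) or for specially constructed function classes (Dann et al. (2018)). The lower bounds of Glasserman and Yu (2004) concern the number of basis functions. These results do not say what a standard adaptive estimate does in (1), where the design has exactly the right distribution.

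In this article we ask how many exercise dates the orthogonal series estimate can tolerate, and whether the answer depends on the thresholding rule. In one regression, hard and soft thresholding satisfy essentially the same oracle inequality (Donoho and Johnstone (1994)). Leaving large coefficients unchanged is usually regarded as an advantage (Fan and Li (2001)). We show that in the recursion this property causes instability.

- Rules which reduce the square of each retained coefficient by a sufficiently large multiple of $1/n$, such as soft thresholding, have an error polynomial in $T$ (Theorem 1).
- For rules which leave large coefficients unchanged, the worst-case amplification per date is $1+\Theta(1/(n\delta^2))$ (Theorems 1 and 2).
- Splitting of the sample can select an unstable threshold although stable ones are among the candidates (Theorem 3).

As far as we know, the dependence of these estimates on $T$ has not been determined before. The closest comparison of thresholding rules is by Liu and Barber (2020). They study iterative minimization of one objective at a fixed sparsity level, and there soft thresholding is worse than hard thresholding.

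**1.1 Notation.** We write $z^+=\max\{z,0\}$ and $T_Lz=\max\{-L,\min\{L,z\}\}$, and $\log$ is the natural logarithm. For a sample $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)$, let $\mu$ be the distribution of $X$ and $\mu_n$ its empirical counterpart. The corresponding $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. We set $m(x)=\mathbf E\{Y\mid X=x\}$ and $m(I)=\mathbf E\{Y\mid X\in I\}$. The average of the $Y_i$ with $X_i\in I$ is $\bar Y(I)$; if there is no such $i$, we set $\bar Y(I)=m(I)$.

**1.2 Outline of the paper.** Section 2 defines the estimates, Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimate

Assume $X_t\in[0,1)^d$ and $0\le f_t\le L$. Starting from $[0,1)^d$, bisect repeatedly for $D=\lceil\log_2 n\rceil$ generations, using the coordinates cyclically. The resulting sets are called *cells*. There are fewer than $4n$ of them.

Let $I$ be a cell of generation less than $D$, with halves $I'$ and $I''$. For a probability measure $\nu$ set
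$$H_\nu(I)=\frac{\nu(I')\nu(I'')}{\nu(I)},\qquad \psi^\nu_I=\sqrt{H_\nu(I)}\left(\frac{1_{I'}}{\nu(I')}-\frac{1_{I''}}{\nu(I'')}\right).$$
Both are defined as zero if one half has measure zero. We add an index $*$ with $\psi_*^\nu=1$. The nonzero functions among these are orthonormal in $L_2(\nu)$ (cf. Girardi and Sweldens (1997), Kohler (2008)).

For a partition $\pi$ of $[0,1)^d$ into cells, let $\mathcal F(\pi)$ be the set of functions which are constant on its members. Let $S(\pi)$ consist of $*$ and all cells which strictly contain a member of $\pi$. Then $|S(\pi)|=|\pi|$, and every $h\in\mathcal F(\pi)$ is $\nu$-a.e. a linear combination of the $\psi^\nu_I$, $I\in S(\pi)$.

Given a sample, put $\hat\psi_I=\psi_I^{\mu_n}$ and $\hat\theta_I=\frac1n\sum_iY_i\hat\psi_I(X_i)$. For a cell with $\hat\psi_I\neq0$,
$$\hat\theta_I=\sqrt{H_{\mu_n}(I)}\,(\bar Y(I')-\bar Y(I'')),\qquad \hat\theta_I\hat\psi_I=\bar Y(I')1_{I'}+\bar Y(I'')1_{I''}-\bar Y(I)1_I. \tag{2}$$

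A *rule with threshold $\delta$* is a measurable function $\eta$ such that $\eta(x)$ lies between $0$ and $x$, $|x-\eta(x)|\le\delta$, and $\eta(x)=0$ for $|x|\le\delta$. The corresponding regression estimate is
$$\hat g=T_L\sum_I\eta(\hat\theta_I)\hat\psi_I. \tag{3}$$
Hard thresholding, $\eta(x)=x1_{\{|x|>\delta\}}$, results from penalizing the number of nonzero coefficients. Soft thresholding, $\eta(x)=\operatorname{sign}(x)(|x|-\delta)^+$, results from penalizing their $\ell_1$ norm.

Set $\hat q_{n,T}=0$. For $t=T-1,\dots,0$, generate $n$ new independent paths and let $\hat q_{n,t}$ be the estimate (3) for the resulting sample of
$$(X,Y)=\big(X_t,\ \max\{f_{t+1}(X_{t+1}),\hat q_{n,t+1}(X_{t+1})\}\big).$$
If $X_0=x_0$, the price is estimated by $\hat V_0=\max\{f_0(x_0),\hat q_{n,0}(x_0)\}$.

In the version with *splitting of the sample*, (3) is computed at each date with hard thresholding for all
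$$\delta^2=2^j\,\frac{\log n}{n},\qquad j\in\mathbb Z,\ |j|\le\log n. \tag{4}$$
Then $\hat q_{n,t}$ is a candidate with the smallest empirical $L_2$ risk on $n$ further independent paths. This is the procedure of Section 3.4 in Kohler and Krzyżak (2009), with two conventions. We truncate at the known bound $L$ instead of a level growing with $n$, and we stop at generation $D$. Further generations would not affect our lower bounds, because generation $D$ already separates all states in the examples.

## 3 Theoretical results

### 3.1 Main results

The upper bound depends on the rule through its *defect*
$$\rho=\inf_{|x|\ge\delta/4}\big(x^2-\eta(x)^2\big).$$
Hard thresholding has $\rho=0$. Soft thresholding and the nonnegative garrote $\eta(x)=x(1-\delta^2/x^2)^+$ (Gao (1998)) have $\rho=\delta^2/16$.

**Theorem 1.** *Let $n\ge40$, let $\eta$ be a rule with threshold $\delta\ge100L\sqrt{\log n/n}$, and set*
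$$\omega=\frac{8}{\delta^2}\left(\frac{141L^2}{n}-\frac{\rho}{16}\right)^+.$$
*Then for every Markov process in $[0,1)^d$, all payoffs $0\le f_t\le L$ and all $t<T$,*
$$\mathbf E\int|\hat q_{n,t}-q_t|^2d\mathbf P_{X_t}\le e^{1+\omega T}\sum_{s=t}^{T-1}\min_\pi\left\{7T\delta^2|\pi|+10\inf_{h\in\mathcal F(\pi)}\int|h-q_s|^2d\mathbf P_{X_s}\right\}.$$
*Here $\omega=0$ for soft thresholding and the garrote, and $\omega=1128L^2/(n\delta^2)$ for hard thresholding.*

The lower bounds hold for problems without any approximation error. Let $\mathcal C(T,k)$ be the class of problems with $d=L=1$ and deterministic $X_0$ in which each $q_t$ agrees $\mathbf P_{X_t}$-a.e. with a function in some $\mathcal F(\pi_t)$, $|\pi_t|\le k$.

**Theorem 2.** *For every $\gamma\ge1$ there are $k,n_0\in\mathbb N$ and $c_1\in(0,1]$ with the following property. Let $n\ge n_0$ and $3\le T\le n$. Let $\eta$ be a rule with threshold $\delta$ such that $\eta(x)=x$ for $|x|>\gamma\delta$, and assume $A=n\delta^2\in[\log n,n^{1/3}]$. Set*
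$$\Delta=c_1\min\left\{\delta^2e^{c_1T/A},\ A^{-3/2}\right\}.$$
*Then there is a problem in $\mathcal C(T,k)$ for which, with probability at least $1/2$,*
$$\int|\hat q_{n,1}-q_1|^2d\mathbf P_{X_1}\ge\Delta\qquad\text{and}\qquad\hat V_0-V_0\ge\Delta-4\delta.$$

This covers hard thresholding and the SCAD rule of Fan and Li (2001). For these rules, the exponent in Theorem 1 has the right order.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $k,n_0\in\mathbb N$ and $c_2>0$ with the following property. For $n\ge n_0$ and $T=\lceil c_2\log^2n\rceil$ there is a problem in $\mathcal C(T,k)$ for which the estimate with splitting of the sample satisfies, with probability at least $1/2$,*
$$\int|\hat q_{n,1}-q_1|^2d\mathbf P_{X_1}\ge n^{-\varepsilon}\qquad\text{and}\qquad\hat V_0-V_0\ge n^{-\varepsilon}.$$

The grid (4) contains a threshold with $n\delta^2$ of order $\log^2n$. By Theorem 1, using it at all dates would give squared error $O(\log^6n/n)$ on the same problem.

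### 3.2 Application to hard and soft thresholding

Fix $k$ at least as large as in Theorem 2 for $\gamma=1$. Denote the worst-case risk
$$\sup_{\mathcal C(T,k)}\ \max_t\ \mathbf E\int|\hat q_{n,t}-q_t|^2d\mathbf P_{X_t}$$
of the two rules by $\mathcal R_{\rm hard}(\delta)$ and $\mathcal R_{\rm soft}(\delta)$. Below, $n$ is large, and $\lesssim$ and $\asymp$ hide constants independent of $n$ and $T$.

**Corollary 1.** *Let $\delta^2=c\log n/n$ with a constant $c\ge10^4$.*

*(a) For all $T$, $\mathcal R_{\rm soft}(\delta)\lesssim T^2\log n/n$.*

*(b) If $T=o(\log^2n)$, then $\mathcal R_{\rm hard}(\delta)\le n^{-1+o(1)}$.*

*(c) If $(c/c_1)\log^2n\le T\le n$, then $\mathcal R_{\rm hard}(\delta)\gtrsim(\log n)^{-3/2}$.*

**Proof.** On $\mathcal C(T,k)$ the bound of Theorem 1 is at most $7e^{1+\omega T}kT^2\delta^2$. This gives (a) and (b). In (c) we have $e^{c_1T/A}\ge n$, so Theorem 2 applies with $\Delta=c_1A^{-3/2}$. □

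Raising the threshold makes hard thresholding stable, at the cost of one power of $T$.

**Corollary 2.** *Let $10^4\log n\le T\le n^{1/5}$. With infima over $\delta\ge100\sqrt{\log n/n}$,*
$$\inf_\delta\mathcal R_{\rm soft}(\delta)\asymp\frac{T^2\log n}{n},\qquad \frac{T^3}{n\log T}\lesssim\inf_\delta\mathcal R_{\rm hard}(\delta)\lesssim\frac{T^3}{n}.$$

**Proof.** The upper bounds follow from Theorem 1, with $\delta^2=T/n$ for hard thresholding.

Next, every rule has worst-case risk $\gtrsim\min\{1,T^2\delta^2\}$. To see this, let $X_0=0$ and $f_t=1_{[1/2,1)}$. Let $X_1,\dots,X_T$ be independent with $\mathbf P\{X_t\ge1/2\}=p=\min\{\delta,1\}/2$. All $q_t$ are constant, and
$$q_0=1-(1-p)^T\ge\min\{1,T\delta\}/4.$$
If $\hat q_{n,t+1}=0$, the regression function at date $t$ is the constant $p$. By Lemma 1 below, all $|\hat\theta_I|$ are then at most $\delta$ with probability at least $1-n^{-3}$. Hence $\hat q_{n,0}=0$ with probability at least $1-Tn^{-3}$.

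This proves the lower bound for soft thresholding, and for hard thresholding when $A\ge c_1T/(3\log T)$. For smaller $A$, apply Theorem 2 and note that $\delta^2e^{c_1T/A}\ge T^3/n$ and $A^{-3/2}\ge T^{-3/2}\ge T^3/n$. □

### 3.3 Remarks

**Remark 1.** A very small correction stabilizes hard thresholding. The rule
$$\eta(x)=\operatorname{sign}(x)\sqrt{x^2-2256L^2/n}\qquad(|x|>\delta)$$
has $\omega=0$. It moves each retained coefficient by $O((n\log n)^{-1/2})$, which is of smaller order than $n^{-1/2}$.

**Remark 2.** Suppose all $q_t$ are Hölder continuous with exponent $p\le1$ and a common constant, and $T\log n\le n$. For soft thresholding at $\delta=100L\sqrt{\log n/n}$, partitions into equal cubes in Theorem 1 give the bound $\text{const}\cdot T\,(T\log n/n)^{2p/(2p+d)}$.

**Remark 3.** The exercise decision is affected too. In the example for Theorem 3, change the payoff at date $0$ to $q_0(x_0)+n^{-\varepsilon}/2$. With probability at least $1/2$ the estimated rule then continues, and loses at least $n^{-\varepsilon}/2$.

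**Remark 4.** The lower bounds are worst-case statements. The examples are finite Markov chains depending on $n$ and $T$, and the constants are not optimized. We make no claim about a fixed diffusion model, and we do not know whether the level $A^{-3/2}$ in Theorem 2 can be raised to a constant.

## 4 Proofs

### 4.1 Results for random design regression

In this subsection $(X_i,Y_i)$ is an i.i.d. sample of $(X,Y)$ with $|Y|\le L$. Put
$$r=4\sqrt{\log n/n},\qquad\theta_I=\int m\,\psi_I^\mu\,d\mu.$$
Let $L(I)$ be the essential supremum of $|Y|$ on $\{X\in I\}$, and let $L(*)=L$.

**Lemma 1.** *With probability at least $1-n^{-3}$, all cells $I$ satisfy*
$$\big|\sqrt{\mu_n(I)}-\sqrt{\mu(I)}\big|\le r,\qquad\sqrt{\mu_n(I)}\,|\bar Y(I)-m(I)|\le L(I)r,$$
*and all indices $I$ satisfy $|\hat\theta_I-\theta_I|\le6L(I)r$.*

**Proof.** For one cell, the first inequality fails with probability at most $2n^{-8}$, by the Bernstein and Chernoff bounds for the binomial distribution. So does the second, by Hoeffding's inequality conditioned on the set $\{i:X_i\in I\}$. A union bound over the cells gives the first two assertions.

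The function $uv/\sqrt{u^2+v^2}$ is 1-Lipschitz in each variable. Hence $\sqrt{H_{\mu_n}(I)}$ and $\sqrt{H_\mu(I)}$ differ by at most $2r$. Also $H_{\mu_n}(I)\le\min\{\mu_n(I'),\mu_n(I'')\}$. By (2) and its analogue for $\mu$,
$$|\hat\theta_I-\theta_I|\le2L(I)r+2r\cdot2L(I).$$
For the index $*$, use the second inequality with $I=[0,1)^d$. □

The next lemma passes from the empirical to the true norm with leading constant one and without a logarithm.

**Lemma 2.** *Let $\mathcal P$ be a fixed finite partition and $q$ a fixed function with $|q|\le L$. Let $g$ be a random function which is constant on the sets of $\mathcal P$ and satisfies $|g|\le L$. Then*
$$\mathbf E\|g-q\|^2\le\mathbf E\|g-q\|_n^2+\tfrac14\mathbf E\|g-m\|_n^2+66L^2|\mathcal P|/n.$$

**Proof.** Let $\nu=\mu-\mu_n$. Fix $P\in\mathcal P$ with $\mu(P)>0$, and let $c$ be the value of $g$ on $P$. Then
$$\int_P(c-q)^2d\nu=\int_P(m(P)-q)^2d\nu+(c-m(P))\int_P(c+m(P)-2q)\,d\nu.$$
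The first term has mean zero. With $Z=2L|\nu(P)|+2|\int_Pq\,d\nu|$, the second is at most
$$|c-m(P)|Z\le\tfrac1{16}\mu(P)(c-m(P))^2+4Z^2/\mu(P),$$
and $\mathbf EZ^2\le16L^2\mu(P)/n$.

If $\mu_n(P)\ge\mu(P)/2$, let $\tilde m$ be the $\mu_n$-average of $m$ over $P$. Then
$$\mu(P)(c-m(P))^2\le4\int_P(c-m)^2d\mu_n+4\mu_n(P)(\tilde m-m(P))^2,$$
and the last term contributes at most $4L^2/n$ in expectation.

The event $\mu_n(P)<\mu(P)/2$ has probability at most $4/(n\mu(P))$ by Chebyshev's inequality. It therefore contributes at most $16L^2/n$ to $\mathbf E\,\mu(P)(c-m(P))^2$. Summing over $P$ and using $64+20/16\le66$ proves the lemma. □

**Lemma 3.** *Let $n,\eta,\delta,\omega$ be as in Theorem 1. For every $q$ with $|q|\le L$, every $h\in\mathcal F(\pi)$ and every $\beta\in(0,1]$, the estimate (3) satisfies*
$$\mathbf E\|\hat g-q\|^2\le(1+\beta+\omega)\|m-q\|^2+10\|h-q\|^2+7\delta^2|\pi|/\beta.$$

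**Proof.** *In the first step* we restrict the estimate to a deterministic set of indices, as is customary in the analysis of thresholding (cf. Binev et al. (2005)). Let
$$S=S(\pi),\quad k=|\pi|,\quad J=S\cup\{I:|\theta_I|>\delta/2\},\quad N=|J\setminus S|.$$
Bessel's inequality in $L_2(\mu)$ gives
$$N\le4\|m-h\|^2/\delta^2\le8\big(\|m-q\|^2+\|h-q\|^2\big)/\delta^2. \tag{5}$$
Write $\eta_I=\eta(\hat\theta_I)$ and $g=\sum_{I\in J}\eta_I\hat\psi_I$. On the event $\Omega$ of Lemma 1 we have $|\hat\theta_I-\theta_I|\le\delta/4$ for all $I$. So on $\Omega$ we have $\hat g=T_Lg$, and $|\hat\theta_I|\ge\delta/4$ for $I\in J\setminus S$.

*In the second step* we prove a deterministic inequality. Identify functions with their vectors of values at the design points. Let $W=Y-m$, and let $\Pi$ be the orthogonal projection onto the span of the $\hat\psi_I$, $I\in J$. This span contains $g$ and $h$, so
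$$\begin{aligned}\|g-q\|_n^2+\|g-m\|_n^2&=\|m-q\|_n^2+2\langle g-m,g-q\rangle_n\\&=\|m-q\|_n^2+2\langle g-m,h-q+\Pi W\rangle_n\\&\quad+2\langle g-Y,g-h\rangle_n+2\langle W,\Pi m-h\rangle_n.\end{aligned}$$
The coefficients of $h$ vanish outside $S$, and $|\hat\theta_I-\eta_I|\le\delta$. Hence
$$\langle g-Y,g-h\rangle_n\le\delta\sqrt k\,\|g-h\|_n-\sum_{I\in J\setminus S}\eta_I(\hat\theta_I-\eta_I).$$
(An inner product of this form also underlies the relative concavity of Liu and Barber (2020).) Furthermore,
$$\begin{aligned}2\langle g-m,h-q+\Pi W\rangle_n&\le\tfrac14\|g-m\|_n^2+8\|h-q\|_n^2+8\|\Pi W\|_n^2,\\2\delta\sqrt k\,\|g-h\|_n&\le\tfrac14\|g-m\|_n^2+\beta\|m-q\|_n^2+\|h-q\|_n^2+(5+\beta^{-1})k\delta^2,\\\tfrac18\sum_{I\in J\setminus S}(\hat\theta_I-\eta_I)^2&\le\tfrac18\|\Pi Y-g\|_n^2\le\tfrac14\|g-m\|_n^2+\tfrac14\|\Pi W\|_n^2.\end{aligned}$$
We have $x^2-\eta(x)^2=(x-\eta(x))^2+2\eta(x)(x-\eta(x))$, and both summands are nonnegative. Combining these relations gives
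$$\begin{aligned}&\|g-q\|_n^2+\tfrac14\|g-m\|_n^2+\tfrac18\sum_{I\in J\setminus S}(\hat\theta_I^2-\eta_I^2)\\&\quad\le(1+\beta)\|m-q\|_n^2+9\|h-q\|_n^2+(5+\beta^{-1})k\delta^2+9\|\Pi W\|_n^2+2\langle W,\Pi m-h\rangle_n.\end{aligned}\tag{6}$$

*In the third step* we take expectations. The projection $\Pi$ depends only on the design. So the last term of (6) has mean zero, and $\mathbf E\|\Pi W\|_n^2\le L^2(k+N)/n$. The sum on the left is nonnegative, and it is at least $\rho N$ on $\Omega$. Replacing $g$ by $T_Lg$ does not increase the two norms on the left.

The halves of the cells in $J$ are pairwise nested or disjoint. They therefore generate a fixed partition with at most $2(k+N)$ sets, on which $T_Lg$ is constant. Lemma 2 yields
$$\mathbf E\|T_Lg-q\|^2\le(1+\beta)\|m-q\|^2+9\|h-q\|^2+(5+\beta^{-1})k\delta^2+\frac{141L^2k}{n}+\Big(\frac{141L^2}{n}-\frac\rho{16}\Big)N.$$
Replacing $T_Lg$ by $\hat g$ costs at most $4L^2n^{-3}$. The assertion follows from (5), $\omega\le1$ and $145L^2/n\le\delta^2$. □

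### 4.2 Proof of Theorem 1

Condition on $\hat q_{n,t+1}$, and let $m$ be the regression function at date $t$. By (1) and Jensen's inequality,
$$\int|m-q_t|^2d\mathbf P_{X_t}\le\int|\hat q_{n,t+1}-q_{t+1}|^2d\mathbf P_{X_{t+1}}.$$
Apply Lemma 3 with $q=q_t$ and $\beta=1/T$, take expectations and iterate, using $(1+1/T+\omega)^T\le e^{1+\omega T}$.

If $\rho=\delta^2/16$, then $\omega=0$ because $10^4\log40>256\cdot141$. □

### 4.3 Construction of the example

The idea is as follows. Suppose the estimate has an error of constant height on a set of small mass. Split this set into blocks whose coefficients are retained. Deleting the coefficients *above* the blocks creates a small random error next to each block. The maximum with the payoff turns it into a positive bias, a familiar effect (cf. Broadie and Glasserman (1997)). One date earlier, another deleted coefficient transfers part of this bias to the original error. The gain in height is then exchanged for a gain in mass.

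**Parameters.** Let $\alpha\in(0,1/32]$ and $A\in[\log n,n^{1/3}]$, and let $K_0\ge576$ and $\kappa\ge400^2$ be integers. Set
$$B=\kappa A,\qquad\sigma=8\sqrt{\log n/B}\le8/\sqrt\kappa\le1/50,\qquad v_0=K_0B/n.$$
Let $v_*$ satisfy $v_0\le v_*\le10^{-9}B^{-3/2}$. The number $K_0$ will be an absolute constant, $\kappa$ will depend only on $\alpha$ and $\gamma$, and $n$ is sufficiently large.

**States and payoffs.** Let $U_j=[1-2^{-j},1)$ for $0\le j\le4$, and let $C_j=U_{j-1}\setminus U_j$. Thus $U_{j-1}$ has the halves $C_j$ and $U_j$. Fix points $w\in C_3$, $z^0\in C_4$ and $z^1\in U_4$. The last two are absorbing. The payoffs are
$$f_T=1_{U_4}+\tfrac\alpha4\,1_{C_1},\qquad f_1=q_1,\qquad f_t=0\text{ otherwise}.$$
This is not circular, since $q_1$ does not depend on $f_1$.

We list the states in $C_1$ backwards in time. The *mass* of a state is its probability at that date. An arrow denotes the transition to the following date, and an arrow to a set means the uniform distribution on it.

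| Date | States in $C_1$ | Masses | Transitions |
|---|---|---|---|
| $T-1$ | $\kappa K_0$ pairs $(s_i,s_i')$ | $A/n$ each | $s_i\to z^0$, $s_i'\to s_i'$ |
| $T-2$ | one point $e$ | $v_0$ | $e\to\{s_j\}$ |

Suppose that at a date $t\ge4$ the set $C_1$ carries one point $e$, of mass $v\le v_*$. Let $K=\lfloor nv/B\rfloor\ge K_0$, so that $B/n\le v/K<2B/n$. We add the following *cycle*.

| Date | States in $C_1$ | Masses | Transitions |
|---|---|---|---|
| $t-1$ | $K$ pairs $(e_i,u_i)$ | $v/K$ each | $e_i\to e$, $u_i\to z^0$ |
| $t-2$ | $K$ triples $(e_i',y_i,u_i')$ | $v/K$, $(M-1)v/K$, $v/K$ | $e_i'\to\{e_j\}$, $y_i\to z^0$, $u_i'\to\{u_j\}$ |
| $t-3$ | one point $e$ | $\lambda v$ | $e\to\{e_j'\}$ with probability $1/\lambda$, otherwise $e\to z^0$ |

To define $M$ and $\lambda$, consider $n$ independent copies of $X_{t-1}$. Among those in the $i$-th pair, let $\hat p_i$ be the proportion equal to $e_i$. Among those in $C_1$, let $\hat p$ be the proportion in $\{e_1,\dots,e_K\}$. Undefined proportions are set to $1/2$. Put
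$$b=\mathbf E(\hat p-\hat p_1)^+,\qquad M=\frac2b,\qquad\lambda=1+\frac1{M(M+1)}.$$
These numbers are deterministic.

Cycles are added as long as possible. At the remaining dates down to $1$, the set $C_1$ carries the single point $e$, with unchanged mass and $e\to e$.

For Theorem 2, the set $C_2$ has mass zero. For Theorem 3, where $T=O(\log^2n)$, it carries $\lceil n^{1-\varepsilon/8}\rceil$ pairs of points at each date $1,\dots,T-1$. Each of these points has mass $\ell/n$, where $\ell=\lceil(\varepsilon/32)\log n\rceil$, and moves to $z^0$ or $z^1$ with equal probability.

Pairs and triples are called *blocks*. The blocks in $C_1$, and likewise those in $C_2$, are placed in distinct cells of the first generation which has enough cells there. A pair has one point in each half of its cell. A triple has $u_i'$ in one half, and $e_i'$ and $y_i$ in the two halves of the other half. For large $n$ this uses at most $D$ generations.

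Let $X_0=w$. At date $1$, give $z^1$ mass $3/4$, give $z^0$ mass $1/8$, and give $w$ the mass not yet assigned. From $w$ the chain moves to the points $s_i'$, $y_i$, $u_i'$ and to the points of $C_2$ with the probabilities needed to produce their masses. Otherwise it stays at $w$. We check after the next lemma that $w$ has enough mass for this.

For $1\le t\le T-2$, the function $q_t$ vanishes on the states in $C_1$ and is constant on the states in each of $C_2,C_3,C_4,U_4$. At date $T-1$ there are only $\kappa K_0$ pairs in $C_1$. So the problem belongs to $\mathcal C(T,4\kappa K_0+4)$.

**The factor of a cycle.** We associate with each cycle a random variable $\xi$, which depends only on the learning samples of its three dates. Set
$$\varphi_i=1-\hat p_i+\hat p\in[0,2],\qquad\chi_i=(\hat p-\hat p_i)^+\in[0,1].$$
At date $t-2$, give a path in $C_1$ the response $\varphi_j$, $\chi_j$ or $0$ according as it moves to $e_j$, $u_j$ or $z^0$. With these responses, set
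$$\varphi_i'=\bar Y(\{e_i'\})-\bar Y(\{e_i',y_i\})+\bar Y(C_1)\in[-2,4].$$
At date $t-3$, give a path at $e$ the response $\varphi_j'$ or $0$ according as it moves to $e_j'$ or $z^0$. Set $\xi=\bar Y(\{e\})$.

**Lemma 4.** *We have $4\sqrt B\le M\le192\sqrt B$, $\mathbf E\xi=1$, and $\mathbf{Var}\,\xi\le c_3/(nv)+1/B^2$ with an absolute constant $c_3$.*

**Proof.** A binomial variable $N$ satisfies
$$\mathbf E\{N^{-1}1_{\{N\ge1\}}\}\le\mathbf E\{2/(N+1)\}\le2/\mathbf EN.$$
Given disjoint sets, condition on which of them each observation falls in. This shows that their averages $\bar Y(P)$ are unbiased and uncorrelated, with
$$\mathbf{Var}\,\bar Y(P)\le\frac{2\,\mathbf{Var}\{Y\mid X\in P\}}{n\mu(P)}. \tag{7}$$
In particular $\mathbf{Var}\,\hat p_1\le1/(4B)$ and $\mathbf{Var}\,\hat p\le1/(4KB)$. Since $\hat p-\hat p_1$ is centered,
$$b=\tfrac12\mathbf E|\hat p-\hat p_1|\le1/(2\sqrt B).$$

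A sum of $N$ independent random signs has first absolute moment at least $\sqrt{N/3}$, by comparison of its second and fourth moments. The number of observations in the first pair has mean in $[2B,4B)$. It lies in $[1,12B]$ with probability at least $2/3-e^{-2B}\ge1/2$. Hence $\mathbf E|\hat p_1-\frac12|\ge1/(24\sqrt B)$. Since $K\ge576$, we also have $\mathbf E|\hat p-\frac12|\le1/(48\sqrt B)$. Thus $b\ge1/(96\sqrt B)$, which proves the bounds on $M$.

Let $\bar\varphi,\bar\chi,\bar\varphi'$ denote averages over $i$. Then $\mathbf E\bar\varphi=1$ and $\mathbf E\bar\chi=b$. Given the sample of date $t-1$, the mean of $\bar\varphi'$ is
$$\bar\varphi-\frac{\bar\varphi}{M}+\frac{\bar\varphi+\bar\chi}{M+1}. \tag{8}$$
The expectation of (8) is $1+(Mb-1)/(M(M+1))=\lambda$. Given the samples of dates $t-1$ and $t-2$, the mean of $\xi$ is $\bar\varphi'/\lambda$. So $\mathbf E\xi=1$.

By (7) and the absence of correlation, the corresponding conditional variances of $\bar\varphi'$ and $\xi$, as well as $\mathbf{Var}\,\bar\varphi$, are at most absolute constants times $1/(nv)$. Finally $\mathbf E\bar\chi^2\le1/B$, so the variance of (8) is at most
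$$2\,\mathbf{Var}\,\bar\varphi+\frac{2}{BM^2}\le2\,\mathbf{Var}\,\bar\varphi+\frac1{B^2}.$$
Adding these variances completes the proof. □

Lemma 4 gives
$$1+\frac1{40000B}\le\lambda\le2. \tag{9}$$
A cycle draws mass $Mv$ from $w$. Summing a geometric series, all cycles together draw at most $192\sqrt B\cdot40001B\,v_*\le1/100$. The masses of the $s_i'$, of $e$ at date $1$, and of $C_2$ at all dates add up to $o(1)$. So the chain is well defined, and $w$ always has mass at least $1/16$.

By (9) there are $O(B\log n)$ cycles. Their factors $\xi_1,\xi_2,\dots$, numbered in the order of construction, are independent and have mean one. Lemma 4 gives
$$\sum_j\mathbf{Var}\,\xi_j\le c_4(1/K_0+1/\kappa)$$
with an absolute constant $c_4$. The partial products form a martingale with variance at most $\exp(\sum_j\mathbf{Var}\,\xi_j)-1$. By Doob's inequality, if $K_0$ and $\kappa$ exceed an absolute constant, then with probability at least $3/4$,
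$$\tfrac12\le\xi_1\cdots\xi_j\le\tfrac32\qquad\text{for all }j. \tag{10}$$

**The retained coefficients.** At a given date, call the following indices *essential*, provided their wavelet is nonzero:

- the index $*$ and the cells $U_0,\dots,U_3$;
- the cells whose halves separate $e_i$ from $u_i$, or $e_i'$ from $y_i$.

Put
$$g^\circ=\sum_{I\text{ essential}}\hat\theta_I\hat\psi_I.$$
Call the estimate at that date *regular* if it equals $g^\circ$ at all states outside $C_2$.

We apply Lemma 1 at each date, conditionally on the data used before. On its event, every cell with $\mu(I)\ge B/n$ satisfies
$$\tfrac14\mu(I)\le\mu_n(I)\le\tfrac94\mu(I),\qquad|\bar Y(I)-m(I)|\le\sigma L(I). \tag{11}$$

**Lemma 5.** *Let $1\le t\le T-1$. Assume (10) and the conclusions of Lemma 1 at the dates $t,\dots,T-1$. Assume that the estimates at the dates $t+1,\dots,T-1$ are regular. Then the following holds at date $t$.*

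*(a) At all states, $|g^\circ|\le1$. If $C_1$ carries a single point $e$, then $g^\circ(e)\in[\alpha/20,\alpha/4]$.*

*(b) We have $\hat\theta_*\ge1/2$, and every essential cell satisfies*
$$|\bar Y(I')-\bar Y(I'')|\ge\frac\alpha{50},\qquad|\hat\theta_I|\ge\frac\alpha{150}\sqrt{\frac Bn}.$$

*(c) Every other cell not contained in $C_2$ satisfies $|\hat\theta_I|\le30\alpha\sqrt{A/n}$.*

**Proof.** *In the first step* we compute $g^\circ$, proceeding backwards from date $T-1$. By (2), the terms with indices $*,U_0,\dots,U_3$ telescope to $\bar Y(C_j)$ on $C_j$ and to $\bar Y(U_4)$ on $U_4$. In particular $g^\circ(z^0)=0$ and $g^\circ(z^1)=1$.

At date $T-1$, the function $g^\circ$ equals $a_0=\bar Y(C_1)$ on $C_1$. Since $m(C_1)=\alpha/8$, (11) gives $a_0\in[\alpha/10,\alpha/6]$. At date $T-2$ we get $g^\circ(e)=a_0$.

Suppose a cycle starts with the value $a>0$ at $e$. By (2), at its first date
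$$g^\circ(e_i)=a\varphi_i,\qquad g^\circ(u_i)=a(\hat p-\hat p_i).$$
The maximum with the payoff $0$ turns these values into the responses $a\varphi_i$ and $a\chi_i$. At the second date we therefore have $g^\circ(e_i')=a\varphi_i'$. This is nonnegative, because the responses are nonnegative and vanish at $y_i$. At the third date we get $g^\circ(e)=a\xi$.

By (10), all values at the points $e$ lie in $[\alpha/20,\alpha/4]$. Consequently, all responses and all values of $g^\circ$ in $C_1$ have modulus at most $\alpha$. Outside $C_1$, the values of $g^\circ$ are averages of responses in $[0,1]$. This proves (a). Moreover, (11) gives
$$|\varphi_i-1|\le2\sigma,\qquad0\le\chi_i\le2\sigma. \tag{12}$$

*In the second step* we prove (b). If $C_2$ has mass zero, then $\bar Y(C_3)$ is by induction an average of numbers in $[0,\alpha]$. Otherwise, by Lemma 1, $\max\{\alpha,\bar Y(C_3)\}$ increases by at most $16\mu(C_2)+8r=o(1/T)$ per date. In both cases $\bar Y(C_3)\le1/2$.

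The masses of $z^0$ and $z^1$ imply $m(U_j)\in[3/4,7/8]$ for $j\le3$. By (11),
$$\bar Y(U_j)\in[0.7,0.9]\quad(j\le3),\qquad\bar Y(U_4)=1,\qquad0\le\bar Y(C_j)\le0.52, \tag{13}$$
where $C_2$ is omitted if it has mass zero. This gives the bound on $\hat\theta_*$ and the first inequality for $U_0,\dots,U_3$.

For the other essential cells, the difference of the averages is at least $a(1-2\sigma)\ge\alpha/50$ by (12). Both halves of an essential cell have mass at least $B/n$, so $H_{\mu_n}(I)\ge B/(8n)$. The second inequality follows from (2).

*In the third step* we prove (c). Only cells inside $C_1$ need attention, since the other coefficients in question vanish. For these cells, Lemma 1 gives $|\hat\theta_I-\theta_I|\le24\alpha\sqrt{\log n/n}$.

All blocks of one date have the same mean response, so $\theta_I=0$ for cells above the blocks. The cell of a pair $(s_i,s_i')$ has $|\theta_I|\le\alpha\sqrt{A/n}$. For the cell of a triple, (12) and Lemma 4 give
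$$|\theta_I|\le\sqrt{\frac{2B}n}\;a\left|\frac{\bar\varphi}M-\bar\chi\right|\le\sqrt{\frac{2B}n}\;\frac\alpha4\left(\frac1{2\sqrt B}+2\sigma\right)\le6\alpha\sqrt{\frac{\log n}n}.$$
The remaining cells contain at most one state. □

### 4.4 Proof of Theorem 2

Use the construction with $\alpha=1/32$, $A=n\delta^2$, $v_*=10^{-9}B^{-3/2}$ and $\alpha\sqrt\kappa>150\gamma$. Since $A\le n^{1/3}$, we have $v_0\le v_*$ for large $n$.

With probability at least $3/4-Tn^{-3}\ge1/2$, both (10) and the conclusions of Lemma 1 at all dates hold. On this event we argue by backward induction. By Lemma 5, the rule leaves the essential coefficients unchanged and deletes all others. So the estimates at the dates $T-1,\dots,1$ are regular.

At date $1$ we therefore have $\hat q_{n,1}(e)\ge\alpha/20$, whereas $q_1(e)=0$. By (9), the mass $v$ of $e$ satisfies
$$v\ge\min\left\{v_*,\ v_0\Big(1+\frac1{40000B}\Big)^{\lfloor(T-3)/3\rfloor}\right\}, \tag{14}$$
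and
$$\int|\hat q_{n,1}-q_1|^2d\mathbf P_{X_1}\ge(\alpha/20)^2v. \tag{15}$$

Because $f_1=q_1$, the response at date $0$ is at least $q_1(X_1)+(\alpha/20)1_{\{X_1=e\}}$, and $V_0=\mathbf Eq_1(X_1)\ge3/4$. The only nonzero coefficient at date $0$ is the average response. It exceeds $1/2>\gamma\delta$ and is left unchanged. By Lemma 1,
$$\hat V_0-V_0\ge(\alpha/20)v-r. \tag{16}$$
Since $v_0\ge\delta^2$, $B=\kappa A$ and $r\le4\delta$, the assertion follows from (14)–(16). □

### 4.5 Proof of Theorem 3

Use the construction including the points in $C_2$, with
$$A=\log n,\qquad\alpha=\sqrt\varepsilon/400,\qquad v_*=n^{-\varepsilon/2}.$$
Choose $\kappa$ so large that $8/\sqrt\kappa<\alpha/50000$. Choose $c_2$ so large that the minimum in (14) equals $v_*$. Put
$$\delta_0=30\alpha\sqrt{\log n/n},\qquad\delta_1=32\sqrt{\log n/n}.$$
The threshold $\delta_1$ belongs to the grid (4).

Fix a date at which the assumptions of Lemma 5 hold, and let $\hat g_\delta$ be the candidate with threshold $\delta$. Cells inside $C_2$ have $\theta_I=0$, hence $|\hat\theta_I|\le6r<\delta_1$. By the choice of $\kappa$, all essential coefficients exceed $\delta_1$ in modulus. So $\hat g_{\delta_1}=g^\circ$.

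By Lemma 5, a candidate is regular unless $\delta<\delta_0$ or an essential coefficient is deleted. We exclude both cases, outside events of probability $O(n^{-3})$.

*In the first step of the proof we show that no $\delta<\delta_0$ is selected.* Call a pair in $C_2$ *special* if, in the learning sample, each of its points occurs between $\ell/2$ and $2\ell$ times, all responses at the first point are $1$, and all responses at the second are $0$. For large $n$, a given pair is special with probability at least
$$\tfrac12\,2^{-4\ell}\ge n^{-\varepsilon/8}/32.$$
Changing one path changes the number of special pairs by at most two. By McDiarmid's inequality, with probability at least $1-n^{-3}$ there are at least $n^{1-\varepsilon/4}/64$ special pairs.

The cell of a special pair has $\hat\theta_I^2\ge\ell/(4n)>\delta_0^2$. For $\delta<\delta_0$ this coefficient is retained, so the untruncated estimate differs by exactly one between the two points. At one of them, $\hat g_\delta$ therefore has distance at least $1/2$ from $m=1/2$. Hence
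$$\|\hat g_\delta-m\|^2\ge n^{-\varepsilon/4}/256\qquad(\delta<\delta_0).$$

On the other hand, $m$ is constant on each of $C_2,C_3,C_4,U_4$. Lemma 1 and (11) give
$$\|g^\circ-m\|^2\le\mu(C_1)+16r^2=O\big(n^{-\varepsilon/2}\sqrt{\log n}\big).$$
By Hoeffding's inequality, with probability at least $1-n^{-3}$ the testing risks of all candidates are within $O(\sqrt{\log n/n})$ of $\mathbf E(Y-m(X))^2+\|\hat g_\delta-m\|^2$. So $\delta_1$ has a strictly smaller testing risk than every $\delta<\delta_0$.

*In the second step of the proof we show that no essential coefficient is deleted.* A threshold which deletes one exceeds $\delta_1$. Its untruncated estimate is $g^\circ-\zeta$, where
$$\zeta=\sum_{I\in\mathcal K}\hat\theta_I\hat\psi_I$$
for a nonempty set $\mathcal K$ of essential indices.

Truncation is inactive for this estimate. Indeed, by (2) and (13), the essential terms at a point of $C_j$ consist of nonnegative terms with sum $\bar Y(U_{j-1})\le0.9$, one term in $[-0.9,0]$, and at most one further term of modulus at most $\alpha$. On $U_4$ they are nonnegative with sum one. So every subsum lies in $[-1,1]$.

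Divide the states into groups. The set $C_2$ is one group, at date $T-1$ the set $C_1$ is one group, and every other state is a group by itself. Each group $G$ is the set of states in some cell of mass at least $B/n$. Both $g^\circ$ and $\zeta$ are constant on it.

We claim that $|g^\circ-\bar Y(G)|\le\sigma$ on $G$. The difference vanishes except in two cases.

- At a date with pairs $(e_i,u_i)$, it equals $a(\hat p-\hat p_i)$, and (12) applies.
- At a date with triples, it equals $\bar Y(C_1)-\bar Y(\{e_i',y_i\})$ or $\bar Y(C_1)-\bar Y(\{u_i'\})$. By (11) and (12), each of these averages lies between $0$ and $a(2/M+2\sigma)+\alpha\sigma\le\sigma$.

Now apply Lemma 1, and hence (11), to the testing sample, with empirical measure $\mu_n'$. On each group, the testing average is within $3\sigma$ of $g^\circ$, and $\mu_n'(G)/\mu_n(G)\in[1/9,9]$. So the testing risk of $g^\circ-\zeta$ exceeds that of $g^\circ$ by at least
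$$\int\zeta^2d\mu_n'-6\sigma\int|\zeta|\,d\mu_n'\ \ge\ \tfrac19\|\zeta\|_n^2-54\sigma\int|\zeta|\,d\mu_n. \tag{17}$$
For an essential cell, (2) and Lemma 5(b) give
$$\int|\hat\theta_I\hat\psi_I|\,d\mu_n=\frac{2\hat\theta_I^2}{|\bar Y(I')-\bar Y(I'')|}\le\frac{100}\alpha\hat\theta_I^2.$$
The same bound holds for the index $*$. Hence (17) is at least
$$\left(\frac19-\frac{5400\sigma}\alpha\right)\|\zeta\|_n^2>0,$$
and this candidate is not selected.

*In the third and last step* we collect the results. By backward induction, with probability at least $3/4-O(Tn^{-3})$ the selected estimates at all dates $T-1,\dots,1$ are regular.

At date $0$ the only candidates are the average response and zero. Outside an event of probability $2n^{-3}$, the learning and testing averages are both within $r$ of a number which is at least $3/4$. So the average is selected.

Thus, with probability at least $1/2$, (15) and (16) hold with $v\ge n^{-\varepsilon/2}$. Both right-hand sides exceed $n^{-\varepsilon}$ for large $n$. □
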